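# An O(log² n)-competitive algorithm for online sailing speed optimization with containership resource sharing

Claude

*Autonomous unpublished manuscript*

**Abstract**

When sailing speeds are chosen optimally, the cost of a liner service is a convex function of the number of ships deployed on it. We study how to share identical ships among $n$ services when these costs change without notice and the costs of moving a ship between services form a metric. We design a randomized online algorithm whose expected cost, on every input sequence fixed in advance, is $O(\log^2 n)$ times that of the best plan in hindsight. The bound does not depend on the fleet size, the cost functions or the distances. A known lower bound shows that its order is the best possible for general metrics. The algorithm draws one random price per service at the outset and then solves one convex-cost flow problem per period. The same proof gives the ratio $O(\log^2 n)$ for convex metric allocation and for the $k$-taxi problem on every $n$-point metric.

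*Keywords:* Containership, Sailing speed, Fleet repositioning, Online algorithm, Competitive ratio, Metric allocation

## 1. Introduction

This paper concerns the *online* version of the containership sailing speed optimization problem. In each period a shipping line observes the current bunker price, port times and transit time requirements. It then divides its fleet among its services and sets their speeds, without knowing the data of later periods.

Wang and Wang (2016) solved the single-period problem. They showed that the optimal cost of a service is convex in its number of ships, and they allocated the fleet by a bi-section search on a common marginal cost.

Over several periods a further trade-off appears, because moving a ship between services is expensive. A line that never moves ships may have to sail too fast, or may fail to keep a weekly frequency. A line that adopts the single-period optimum every time may move a ship back and forth for an arbitrarily small saving. Neither policy stays within a bounded factor of the best plan.

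We ask how much must be lost by not knowing the future, and whether the loss grows with the fleet. We assume identical ships, nonnegative convex operating costs, metric repositioning costs, moves that are completed between periods, and data that do not react to the algorithm's random choices. Write $\mathrm{Op}$ and $\mathrm{Rep}$ for the total operating and repositioning costs of a plan. Our contributions are as follows.

(1) For $n$ services and any $\epsilon>0$, we give an online algorithm whose plan $m$ satisfies
$$
\mathbb E[\mathrm{Op}(m)+\mathrm{Rep}(m)]\le(1+\epsilon)\,\mathrm{Op}(y)+(1+1/\epsilon)\,O(\log^2 n)\,\mathrm{Rep}(y)
$$
for every plan $y$, including plans made with full knowledge of the future. There is no additive constant, and ships may join or leave the fleet. By a theorem of Bubeck et al. (2023), the resulting competitive ratio $O(\log^2 n)$ has the best possible order for general metrics.

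(2) We obtain the same ratio for the convex metric allocation problem of Bansal and Coester (2022) on every metric. Their logarithmic guarantee holds on weighted stars, and the best earlier bound we know for general metrics is linear in $n$. We also obtain the ratio $O(\log^2 n)$ for the $k$-taxi problem, independently of $k$ and of the distances.

(3) We give a short method of proof. A monotone addition to the cost of one service moves ships only to that service, or only from it. The cost of this movement is therefore bounded by one directional derivative of a price function. We construct a distribution of prices that is smooth in the $n$ directions that are needed.

## 2. Literature Review

Ronen (2011) studied the trade-off between speed and fleet size on one service. Wang and Meng (2012), Wang (2016) and Wang and Wang (2016) treated networks of services. Tierney et al. (2015) optimized the repositioning of liner ships, and Wetzel and Tierney (2020) combined repositioning with deployment. These models take the data of the planning horizon as known.

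With one ship, our problem is the metrical task system problem of Borodin et al. (1992). Its worst-case randomized ratio on $n$ points is $\Theta(\log^2 n)$ (Bubeck et al., 2021, 2023). Coester and Lee (2022) bounded its service and movement costs separately, as we do here.

When each period demands a ship at one point, we obtain the $k$-server problem. Bansal et al. (2015) gave a ratio polylogarithmic in $k$ and $n$, and Bubeck et al. (2018) obtained $O(\log^2 k\log n)$. If a request also carries the server to another point, we obtain the $k$-taxi problem (Coester and Koutsoupias, 2019). For that problem, Gupta et al. (2024) gave a ratio polylogarithmic in $n$, $k$ and the aspect ratio of the metric. These guarantees grow with the number of vehicles. We seek one that does not, and we make no claim about ratios that depend on $k$ alone.

The closest work is Bansal and Coester (2022), who introduced metric allocation for a divisible resource. They proved the ratio $O(\log n)$ for monotone convex costs on weighted stars. They also showed that the ratio is $\Omega(n)$ without convexity. For convex costs on general metrics, the ratio $O(n)$ follows from convex function chasing (Sellke, 2020).

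Our method draws on several earlier ideas. Perturbing a hindsight problem by a random linear term is the approach of Kalai and Vempala (2005). Andrew et al. (2013) applied it with movement costs in one dimension. Averaging such perturbed minimizers and bounding their movement by integration by parts is the functional Steiner point argument of Sellke (2020); see also Argue et al. (2021). Lemma 2 is a classical substitution property of convex flows (Granot and Veinott, 1985), related to the quasiconvexity lemma of Koutsoupias and Papadimitriou (1995). The telescoping over balls of doubling cardinality in Lemma 4 comes from Bourgain (1985).

Two steps distinguish this paper from that work. We use substitution to restrict the integration by parts to $n$ fixed directions. We then construct, for every metric, prices for which these directions cost only a factor $O(\log^2 n)$.

## 3. Problem Description

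As in Wang and Wang (2016), each service has a prescribed ship type, so it suffices to consider one type. We use the following notation.

**Sets**

- $R$: the set of $n\ge2$ services. A lay-up site can be included as a service with zero operating cost.
- $X_t$: the allocations in period $t$, that is, the vectors in $\mathbb Z_+^R$ whose entries sum to $M_t$.

**Parameters**

- $T$: the number of periods, which the algorithm need not know.
- $m_0$: the initial allocation.
- $d(r,s)$: the cost of moving one ship from service $r$ to service $s$.
- $C_{tr}(x)\in[0,+\infty]$: the operating cost of service $r$ in period $t$ with $x$ ships.
- $b_t\in\mathbb Z^R$: the net numbers of ships that join the services at the end of period $t$ for external reasons, such as deliveries, redeliveries or one-way charters. We set $b_0=0$.

**Decision variables**

- $m_t\in X_t$: the allocation in period $t$. It determines the optimal speeds on every service.

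**Quantities to be calculated**

- $\bar m_t:=m_0+b_0+\dots+b_{t-1}$, with $\bar m_0:=m_0$. The fleet size $M_t$ is the sum of its entries.
- $D(x,x')$: the least cost of moving ships from allocation $x$ to an allocation $x'$ with the same total.

For a plan $y=(y_1,\dots,y_t)$ with $y_0:=m_0$, define
$$
\mathrm{Op}(y):=\sum_{t'=1}^{t}\sum_{r\in R}C_{t'r}(y_{t'r}),\qquad
\mathrm{Rep}(y):=\sum_{t'=1}^{t}D(y_{t'-1}+b_{t'-1},\,y_{t'}).
$$
A planner who knew the future would solve
$$
[\mathrm{P1}]\qquad \min\{\mathrm{Op}(y)+\mathrm{Rep}(y):\ y_t\in X_t,\ t=1,\dots,T\}.
$$
An online algorithm is *$\kappa$-competitive* if its expected cost is at most $\kappa$ times the value of [P1] on every input. We make three assumptions.

**(A1)** Each $C_{tr}$ is convex: it is finite on an interval of integers and has nondecreasing differences there. It equals $+\infty$ if $x\notin[0,M_t]$ or $x+b_{tr}<0$. In every period, some allocation has finite cost.

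**(A2)** The function $d$ is a metric, and repositioning is completed between periods. In particular, $D$ satisfies the triangle inequality.

**(A3)** The input sequence is arbitrary but fixed in advance. The functions $C_{tr}$ and the vector $b_t$ are revealed just before $m_t$ is chosen.

In the shipping application, $C_{tr}(x)$ is the least chartering and fuel cost subject to the weekly frequency, the speed limits and the port-to-port transit time limits on the service. Inventory costs may be added. This is the minimum of a convex function over a polyhedron whose right-hand side is affine in $x$, so it is convex in $x$ (Wang and Wang, 2016, Lemma 1).

In the *divisible version*, allocations and the vectors $b_t$ are real, and each $C_{tr}$ is convex and lower semicontinuous. The proof of Theorem 1 covers both versions.

## 4. A Hindsight Model with Terminal Prices

### 4.1. Properties of the optimal value

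For a price vector $p\in\mathbb R^R$, consider the model
$$
[\mathrm{P2}(t,p)]\qquad \min_{y=(y_1,\dots,y_t)}\ \mathrm{Op}(y)+\mathrm{Rep}(y)+\langle p,\,y_t-\bar m_t\rangle .
$$
It uses only data known in period $t$. Our algorithm will fix $p$ once and, in every period, deploy the last allocation of an optimal plan.

**Definition 1.** A price vector is *admissible* if $|p_r-p_s|\le d(r,s)$ for all $r,s\in R$.

For admissible $p$, summing $d(r,s)+p_s-p_r\ge0$ over the ships moved gives
$$
D(x,x')+\langle p,x'-x\rangle\ge0. \tag{1}
$$

For the analysis, we introduce the costs of a period in small steps. Let $x^*$ minimize $C_{tr}$, and write
$$
C_{tr}(x)=C_{tr}(\min\{x,x^*\})+\big[C_{tr}(\max\{x,x^*\})-C_{tr}(x^*)\big].
$$
Both terms are nonnegative and convex. The first is nonincreasing and the second is nondecreasing. Thus the operating cost of period $t$ is a sum of $2n$ monotone *pieces*, each belonging to one service. Fix an order of these pieces.

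For $i=0,\dots,2n$, let $\Phi_{t,i}(p)$ be the value of [P2$(t,p)$] when only the first $i$ pieces of period $t$ are included. Earlier periods keep their full costs. Put
$$
\Delta_{t,i}:=\Phi_{t,i}-\Phi_{t,i-1}\ge0,\qquad i=1,\dots,2n.
$$

Each $\Phi_{t,i}$ is a finite-valued minimum of affine functions with bounded slopes. It is therefore concave and Lipschitz. Call $p$ *regular* if all the functions $\Phi_{t,i}$ are differentiable at $p$. Almost every $p$ is regular.

If an optimal plan ends in $y_t$, then $y_t-\bar m_t$ is a supergradient of $\Phi_{t,i}$. At a regular $p$, all optimal plans consequently have the same last allocation $y^{t,i}=y^{t,i}(p)$, and
$$
\nabla\Phi_{t,i}(p)=y^{t,i}-\bar m_t. \tag{2}
$$
We set $\Phi_{0,2n}:=0$ and $y^{0,2n}:=m_0$.

**Lemma 1.** *Let $p$ be admissible and regular.*

*(1) For every $t$, we have $y^{t,0}=y^{t-1,2n}+b_{t-1}$.*

*(2) For every $t$, we have $\sum_r C_{tr}(y^{t,2n}_r)\le\sum_{i=1}^{2n}\Delta_{t,i}(p)$.*

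*(3) For every plan $y=(y_1,\dots,y_T)$,*
$$
\sum_{t=1}^T\sum_{i=1}^{2n}\Delta_{t,i}(p)\le \mathrm{Op}(y)+\mathrm{Rep}(y)+\langle p,\,y_T-\bar m_T\rangle. \tag{3}
$$

*Proof.* The objective defining $\Phi_{t,0}$ is the objective defining $\Phi_{t-1,2n}$ plus
$$
D(y_{t-1}+b_{t-1},y_t)+\langle p,\,y_t-y_{t-1}-b_{t-1}\rangle .
$$
This expression is nonnegative by Eq. (1), and it vanishes when $y_t=y_{t-1}+b_{t-1}$. Hence $\Phi_{t,0}(p)=\Phi_{t-1,2n}(p)$, and uniqueness of the last allocation gives the first claim.

Take an optimal plan for $\Phi_{t,2n}(p)$ and remove its operating cost in period $t$. What remains is at least $\Phi_{t,0}(p)$, which gives the second claim.

The left side of Eq. (3) telescopes to $\Phi_{T,2n}(p)$. The right side is the objective value of $y$ in [P2$(T,p)$]. □

### 4.2. The response of the allocation to one piece

**Lemma 2.** *Let $p$ be regular, and let the $i$-th piece of period $t$ belong to service $r$. If the piece is nonincreasing, then $y^{t,i}_s\le y^{t,i-1}_s$ for all $s\ne r$. If it is nondecreasing, then $y^{t,i}_s\ge y^{t,i-1}_s$ for all $s\ne r$.*

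*Proof.* We write the model as a flow problem. For each period $t'\le t$ and service $s$, an operating arc carries $y_{t's}$. For $t'<t$, its head has supply $b_{t's}$ and is joined to the tail of the operating arc of each service $s'$ in period $t'+1$, at unit cost $d(s,s')$. Source nodes with supplies $m_{0s}$ are joined to period 1 in the same way. The operating arcs $e_s$ of period $t$ end in a common sink and also bear the unit costs $p_s$. All arc costs are convex.

Let $f$ be the new piece, and let $G$ be the flow cost before $f$ is added. Let $F$ and $F'$ be optimal flows before and after the addition. Both $G(F)$ and $G(F')$ are finite.

Suppose that $f$ is nonincreasing and that $F'(e_s)>F(e_s)$ for some $s\ne r$. Since $F'-F$ is a circulation, there is a simple cycle through $e_s$ on which $F'-F$ is positive on forward arcs and negative on backward arcs. The cycle visits the sink once. It therefore uses $e_s$ forward and exactly one other sink arc backward.

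Let $Z$ send a positive amount around this cycle, not exceeding $|F'-F|$ on any of its arcs. In the integer version, send one unit. Convexity on each arc gives
$$
G(F+Z)+G(F'-Z)\le G(F)+G(F').
$$
The flow $F+Z$ has a different last allocation from $F$, so regularity implies $G(F+Z)>G(F)$. Hence $G(F'-Z)<G(F')$. Moreover, $F'-Z$ carries at least as much as $F'$ on $e_r$, so it pays no more for $f$. This contradicts the optimality of $F'$.

If $f$ is nondecreasing and $F'(e_s)<F(e_s)$ for some $s\neq r$, take a cycle that uses $e_s$ backward. Then $F'-Z$ carries at most as much as $F'$ on $e_r$, and the same contradiction follows. □

## 5. An O(log² n)-competitive algorithm

By Lemma 2, a piece belonging to $r$ causes only moves to $r$ or only moves from $r$. To bound their cost through Eq. (2), we need a direction that changes every difference $p_r-p_s$ at a rate at least proportional to $d(r,s)$. We first construct these directions. Throughout, $\|\cdot\|$ is the Euclidean norm.

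### 5.1. A representation of the repositioning costs

**Definition 2.** Let $\Lambda\ge1$. A *$\Lambda$-representation* of $d$ consists of vectors $u_r$, $r\in R$, in a finite-dimensional space and a positive diagonal matrix $S$ such that, for all $r,s\in R$,
$$
\|u_r\|\le1,\qquad \|S(u_r-u_s)\|\le\Lambda\, d(r,s),\qquad \langle u_r-u_s,\,S(u_r-u_s)\rangle\ge d(r,s). \tag{4}
$$

For $k\in\mathbb Z$, let $\eta_k:[0,\infty)\to[0,1]$ be the tent function that equals 1 at $2^k$, vanishes outside $(2^{k-1},2^{k+1})$, and is linear on $[2^{k-1},2^k]$ and on $[2^k,2^{k+1}]$. We read $0/0$ as 0.

**Lemma 3.** *For all $a,a'\ge0$, we have $\sum_k\eta_k(a)^2\le1$ and*
$$
\sum_k4^k\big(\eta_k(a)-\eta_k(a')\big)^2\le5(a-a')^2,\qquad
\sum_k2^k\big(\eta_k(a)-\eta_k(a')\big)^2\ge\frac{(a-a')^2}{3(a+a')}.
$$

*Proof.* All tents vanish at 0. On $[2^k,2^{k+1}]$, the only tents that can be nonzero are $\eta_k(a)=2-a/2^k$ and $\eta_{k+1}(a)=a/2^k-1$. They sum to 1, which gives the first claim.

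On this interval, the derivative of the map $a\mapsto(2^k\eta_k(a))_{k\in\mathbb Z}$ has nonzero entries $-1$ and $2$. The map is continuous on $[0,\infty)$, so it is $\sqrt5$-Lipschitz. This gives the second claim.

Finally, $\sum_k2^k\eta_k(a)=a$, and the sum of $2^k$ over the indices with $\eta_k(a)>0$ is at most $3a$. The Cauchy–Schwarz inequality applied to $a-a'=\sum_k2^k(\eta_k(a)-\eta_k(a'))$ gives the third claim. □

**Lemma 4.** *Every metric on $n\ge2$ points has a $\Lambda$-representation with $\Lambda=304\lceil\log_2n\rceil$.*

*Proof.* Put $\ell:=\lceil\log_2n\rceil$. For $j=0,\dots,\ell$, let $\rho_j(r)$ be the least radius of a closed ball around $r$ that contains at least $\min\{2^j,n\}$ points. Call this ball $B_j(r)$. Then $\rho_0(r)=0$ and $|\rho_j(r)-\rho_j(s)|\le d(r,s)$. For $1\le j\le\ell$ and $c\in R$, define
$$
a_r(j,c):=\max\{0,\ \rho_j(r)-d(r,c)\}.
$$
For fixed $r$ and $j$, fewer than $2^j$ of these numbers are positive. Also, $|a_r(j,c)-a_s(j,c)|\le2d(r,s)$.

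Index the coordinates by triples $(j,c,k)$, and set
$$
u_r(j,c,k):=\frac{\eta_k(a_r(j,c))}{\sqrt{\ell\,2^j}},\qquad S(j,c,k):=48\,\ell\,2^k .
$$
Discard the coordinates on which every $u_r$ vanishes, leaving $O(n^2)$ coordinates.

The first claim of Lemma 3 gives $\|u_r\|^2\le\ell^{-1}\sum_j2^{-j}2^j=1$. Fix $r\ne s$ and write $\delta:=d(r,s)$. The second claim gives
$$
\|S(u_r-u_s)\|^2\le48^2\,\ell\sum_{j=1}^{\ell}2^{-j}\cdot2^{j+1}\cdot5\,(2\delta)^2=40\,(48\,\ell\,\delta)^2\le(304\,\ell\,\delta)^2 .
$$
The third claim gives $\langle u_r-u_s,S(u_r-u_s)\rangle\ge16\sum_{j=1}^\ell Q_j$, where
$$
Q_j:=2^{-j}\sum_{c\in R}\frac{\big(a_r(j,c)-a_s(j,c)\big)^2}{a_r(j,c)+a_s(j,c)} .
$$
It remains to show that $\sum_jQ_j\ge\delta/16$.

Put $\sigma_j:=\rho_j(r)+\rho_j(s)$. Since $\sigma_0=0$ and $\sigma_\ell\ge2\delta$, there is a first index $J\ge1$ with $\sigma_J>\delta$.

Let $1\le j<J$. By the triangle inequality, no point $c$ has both $a_r(j,c)>0$ and $a_s(j,c)>0$. The ball $B_{j-1}(r)$ has at least $2^{j-1}$ points, each satisfying $a_r(j,c)\ge\rho_j(r)-\rho_{j-1}(r)$. The same holds for $s$. Therefore
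$$
Q_j=2^{-j}\sum_c\big(a_r(j,c)+a_s(j,c)\big)\ge\tfrac12(\sigma_j-\sigma_{j-1}).
$$
Thus $\sum_{j<J}Q_j\ge\sigma_{J-1}/2$, which suffices if $\sigma_{J-1}\ge\delta/4$.

Now suppose that $\sigma_{J-1}<\delta/4$. By symmetry, assume $\rho_J(r)\ge\rho_J(s)$, so that $\rho_J(r)>\delta/2$. The balls $B_{J-1}(r)$ and $B_{J-1}(s)$ are disjoint. Their union has at least $2^J$ points, all within distance $5\delta/4$ of $r$. Hence $\rho_J(r)\le5\delta/4$.

Take $c\in B_{J-1}(r)$, and write $a:=a_r(J,c)$ and $a':=a_s(J,c)$. We have $d(r,c)<\delta/4$ and $d(s,c)>3\delta/4$. There are two cases.

- If $a'=0$, then $(a-a')^2/(a+a')=a>\delta/4$.
- If $a'>0$, then $a-a'\ge d(s,c)-d(r,c)>\delta/2$ and $a+a'\le5\delta/4+\delta/2<2\delta$. Hence $(a-a')^2/(a+a')\ge\delta/8$.

There are at least $2^{J-1}$ such points $c$, so $Q_J\ge\delta/16$. □

**Lemma 5.** *Given a $\Lambda$-representation, one can construct vectors $\phi_r,\psi_r\in\mathbb R^N$, $r\in R$, for some $N$, such that the $\phi_r$ are linearly independent and*
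$$
\|\psi_r\|\le1,\qquad\|\phi_r-\phi_s\|\le5\Lambda\,d(r,s),\qquad\langle\psi_r,\,\phi_r-\phi_s\rangle\ge d(r,s)\qquad\forall r,s\in R. \tag{5}
$$

*Proof.* Put $q_r:=\langle u_r,Su_r\rangle$. Let $d_{\min}$ be the least positive distance, and let $\mathbf 1_r$ be the $r$-th unit vector of $\mathbb R^R$. Define
$$
\phi_r:=\big(2\sqrt2\,Su_r,\ \sqrt2\,q_r,\ d_{\min}\mathbf 1_r\big),\qquad\psi_r:=\tfrac1{\sqrt2}\,(u_r,\ -1,\ 0).
$$
The last block makes the $\phi_r$ linearly independent, and $\|\psi_r\|\le1$.

Since $S$ is symmetric, $|q_r-q_s|=|\langle u_r+u_s,S(u_r-u_s)\rangle|\le2\Lambda d(r,s)$. Thus $\|\phi_r-\phi_s\|^2\le(16\Lambda^2+2)\,d(r,s)^2$, which gives the second inequality. Finally,
$$
\langle\psi_r,\phi_r-\phi_s\rangle=2\langle u_r,S(u_r-u_s)\rangle-(q_r-q_s)=\langle u_r-u_s,S(u_r-u_s)\rangle\ge d(r,s).\qquad\square
$$

### 5.2. The distribution of the prices

Put $\tau:=\sqrt{2\ln(2n^2)}$ and $K:=5\Lambda(\tau+1)$. For $z\in\mathbb R^N$, define
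$$
p_r(z):=\frac{\langle\phi_r,z\rangle}{K},\qquad
\nu(z):=\max_{r\ne s}\frac{|\langle\phi_r-\phi_s,z\rangle|}{5\Lambda\,d(r,s)},\qquad
\chi(z):=\min\big\{1,\max\{0,\ \tau+1-\nu(z)\}\big\}.
$$
The vector $p(z)$ is admissible on the closed set $\Omega:=\{z:\nu(z)\le\tau+1\}$, and $\chi$ vanishes outside $\Omega$. By Eq. (5), both $\nu$ and $\chi$ are 1-Lipschitz.

Let $\gamma$ be the standard Gaussian density on $\mathbb R^N$. We draw $z$ from the density
$$
\mu:=\chi\gamma\Big/\!\int\chi\gamma .
$$
The linear map $z\mapsto p(z)$ is onto, so $p(z)$ is regular for almost every $z$. We write $\partial_\psi$ for the derivative with respect to $z$ along the vector $\psi$.

**Lemma 6.** *Define $H(z):=2\gamma(z)\big(1+\max_r|\langle\psi_r,z\rangle|\big)$ on $\Omega$, and $H(z):=0$ elsewhere. Then $\int\chi\gamma\ge1/2$, both $\mu$ and $H$ are even, and*
$$
|\partial_{\psi_r}\mu|\le H\ \text{ almost everywhere for every }r,\qquad K\int H\le135\,\Lambda\ln n .
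$$

*Proof.* Under $\gamma$, the variable $\nu$ is the largest absolute value of at most $n^2/2$ centered Gaussians of variance at most 1. It therefore exceeds $\tau$ with probability at most $n^2e^{-\tau^2/2}=1/2$. Since $\chi=1$ when $\nu\le\tau$, we have $\int\chi\gamma\ge1/2$. Evenness follows from the definitions.

Almost everywhere,
$$
\partial_{\psi_r}(\chi\gamma)=\big(\partial_{\psi_r}\chi-\chi\,\langle\psi_r,z\rangle\big)\gamma .
$$
This vanishes outside $\Omega$, and $|\partial_{\psi_r}\chi|\le1$. Hence $|\partial_{\psi_r}\mu|\le H$.

The expected largest absolute value of $n$ centered Gaussians of variance at most 1 is at most $\sqrt{2\ln(2n)}\le\tau$. Thus $\int H\le2(\tau+1)$. For $n\ge2$ we have $\tau\ge2$ and $\tau^2\le6\ln n$. Therefore
$$
K\int H\le10\Lambda(\tau+1)^2\le22.5\,\Lambda\tau^2\le135\,\Lambda\ln n.\qquad\square
$$

The next lemma is the central step. It charges the movement caused by a piece to the increase in the hindsight value. The weight $H$ is the same for all pieces, so the charges will telescope.

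**Lemma 7.** *If $z$ has density $\mu$, then for every $t$ and $i\ge1$,*
$$
\mathbb E\,D\big(y^{t,i-1}(p(z)),\,y^{t,i}(p(z))\big)\le K\int\Delta_{t,i}(p(z))\,H(z)\,dz .
$$

*Proof.* Let the piece belong to service $r$. Put $\omega:=1$ if it is nonincreasing and $\omega:=-1$ otherwise. Neither $r$ nor $\omega$ depends on $z$. Write $g(z):=\Delta_{t,i}(p(z))$ and $v:=y^{t,i}-y^{t,i-1}$.

For almost every $z$, Lemma 2 gives $|v_s|=-\omega v_s$ for all $s\ne r$. Also, $\sum_sv_s=0$. Moving the ships directly to or from $r$, and using Eq. (5), we obtain
$$
\begin{aligned}
D(y^{t,i-1},y^{t,i})&\le\sum_{s\ne r}d(r,s)\,|v_s|
\le\omega\sum_{s}\langle\psi_r,\phi_s-\phi_r\rangle\,v_s\\
&=\omega\sum_s\langle\psi_r,\phi_s\rangle\,v_s=\omega K\,\partial_{\psi_r}g(z).
\end{aligned}
$$
The last equality follows from Eq. (2) and the chain rule.

The functions $g$ and $\mu$ are Lipschitz, and $\mu$ and its gradient have Gaussian decay. Integration by parts therefore has no boundary term. Since $g\ge0$, Lemma 6 gives
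$$
\mathbb E\,D(y^{t,i-1},y^{t,i})\le\omega K\int(\partial_{\psi_r}g)\,\mu=-\omega K\int g\,\partial_{\psi_r}\mu\le K\int gH.\qquad\square
$$

### 5.3. The algorithm and its guarantee

The algorithm has a parameter $\beta>0$. A larger $\beta$ makes it more reluctant to move ships.

---

**Algorithm 1: ONLINE SHIP ALLOCATION WITH RANDOM TERMINAL PRICES**

**Input:** the metric $d$, the initial allocation $m_0$, and $\beta>0$.

**Step 0.** Construct a $\Lambda$-representation (Lemma 4) and the vectors $\phi_r$ (Lemma 5).

**Step 1.** Draw a standard Gaussian vector $z$ and accept it with probability $\chi(z)$. Repeat until a vector is accepted. Set $p\leftarrow p(z)$ and $t\leftarrow1$.

**Step 2.** Observe the data of period $t$. Solve [P2$(t,p)$] with all operating costs divided by $\beta$. Let $m_t$ be the last allocation of an optimal plan.

**Step 3.** Reposition the fleet to $m_t$, and operate each service at its optimal speeds for this allocation. Set $t\leftarrow t+1$ and go to **Step 2**.

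---

**Theorem 1.** *Assume (A1)–(A3), in the integer or the divisible version. Let Algorithm 1 use a $\Lambda$-representation, and put $\Gamma:=135\,\Lambda\ln n$. Then, for every plan $y$,*
$$
\mathbb E\,\mathrm{Op}(m)\le\mathrm{Op}(y)+\beta\,\mathrm{Rep}(y),\qquad
\mathbb E\,\mathrm{Rep}(m)\le\frac{\Gamma}{\beta}\big(\mathrm{Op}(y)+\beta\,\mathrm{Rep}(y)\big). \tag{6}
$$
*With the representation of Lemma 4, $\Gamma=O(\log^2n)$. In particular, for $\beta=1$ the algorithm is $O(\log^2n)$-competitive on every metric and for every fleet size.*

*Proof.* Dividing all operating costs by $\beta$ reduces the statement to $\beta=1$. Step 1 produces $z$ with density $\mu$. Almost surely, $p(z)$ is admissible and regular, and $m_t=y^{t,2n}$ for all $t$.

Let $V:=\mathrm{Op}(y)+\mathrm{Rep}(y)$, which we may assume finite. Put $\lambda(z):=\langle p(z),y_T-\bar m_T\rangle$. The function $\lambda$ is linear, while $\mu$ and $H$ are even. Hence $\int\lambda\mu=\int\lambda H=0$.

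The second and third claims of Lemma 1 give $\mathrm{Op}(m)\le V+\lambda(z)$. Taking expectations proves the first inequality.

The first claim of Lemma 1 and the triangle inequality give
$$
\mathrm{Rep}(m)\le\sum_{t=1}^T\sum_{i=1}^{2n}D(y^{t,i-1},y^{t,i}).
$$
We apply Lemma 7 to each term. Since $H$ vanishes outside $\Omega$, Eq. (3) can be used under the integral, and
$$
\mathbb E\,\mathrm{Rep}(m)\le K\int\sum_{t,i}\Delta_{t,i}(p(z))\,H(z)\,dz\le K\int(V+\lambda)H=VK\int H\le\Gamma V.\qquad\square
$$

Taking $\beta=\Gamma/\epsilon$ and adding the two inequalities in Eq. (6) confines the logarithmic factor to the repositioning cost.

**Corollary 1.** *Under the assumptions of Theorem 1, let $\epsilon>0$ and $\beta=\Gamma/\epsilon$. Then, for every plan $y$,*
$$
\mathbb E[\mathrm{Op}(m)+\mathrm{Rep}(m)]\le(1+\epsilon)\,\mathrm{Op}(y)+(1+1/\epsilon)\,\Gamma\,\mathrm{Rep}(y).
$$

Much of the operating cost cannot be avoided by any plan. The marginal cost parameter of Wang and Wang (2016) removes this part from the comparison. Let $C_t^*:=\min_{x\in X_t}\sum_rC_{tr}(x_r)$ be the single-period optimum.

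**Corollary 2.** *In the integer version, Theorem 1 and Corollary 1 remain true when $\mathrm{Op}(\cdot)$ is replaced on both sides by $\mathrm{Op}(\cdot)-\sum_tC_t^*$.*

*Proof.* Let $x$ attain $C_t^*$. Optimality for $r\ne s$, and convexity for $r=s$, give
$$
C_{tr}(x_r-1)-C_{tr}(x_r)\ge C_{ts}(x_s)-C_{ts}(x_s+1).
$$
Choose a real number $\theta_t$ between the largest right side and the smallest left side. Then the functions
$$
\xi\mapsto C_{tr}(\xi)-C_{tr}(x_r)+\theta_t(\xi-x_r)
$$
are nonnegative and convex. On $X_t$, their sum is the original operating cost minus $C_t^*$. Using them in place of the $C_{tr}$ does not change the optimal plans in Step 2, so we may apply Theorem 1 to them. □

**Remark 1.** Suppose that the intervals on which the $C_{tr}$ are finite are given. Count exact arithmetic, cost evaluations, and Gaussian or uniform draws as unit operations. Step 0 is then polynomial in $n$, and Step 1 needs at most two trials on average. In the integer version, Step 2 is a separable convex flow problem with $O(tn)$ nodes and $O(tn^2)$ arcs. Scaling solves it with a number of operations polynomial in $n$, $t$ and the logarithm of the largest fleet size (Hochbaum and Shanthikumar, 1990).

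## 6. Optimality of the ratio and special cases

### 6.1. A matching lower bound

In a metrical task system, one server moves in a metric space. In period $t$ it sees a vector $c_t\in[0,+\infty]^R$, moves to a point $r$, and pays the distance moved plus $c_{tr}$. Bubeck et al. (2023) proved that the randomized competitive ratio is $\Omega(\log^2n)$ on some $n$-point metrics and $\Omega(\log n)$ on every $n$-point metric. These bounds hold for inputs fixed in advance, even if an additive constant is allowed. They transfer directly to our problem.

**Theorem 2.** *There are $n$-point metrics on which, for every constant fleet size $M\ge1$, every randomized online algorithm for [P1] has competitive ratio $\Omega(\log^2n)$. On every $n$-point metric, the ratio is $\Omega(\log n)$. The implied constants do not depend on $M$.*

*Proof.* Given a task sequence, start all $M$ ships at the server's initial point. Set $b_t:=0$ and $C_{tr}(x):=c_{tr}x$ for $0\le x\le M$, with $0\cdot\infty:=0$. Run the fleet algorithm and let the server follow one ship, chosen uniformly at the outset. The server's expected cost is $1/M$ times the fleet's expected cost. The value of [P1] is at most $M$ times the server's offline optimum. A ratio for the fleet problem therefore gives the same ratio for the task system. □

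Theorems 1 and 2 show that the worst-case randomized ratio of online convex fleet allocation is $\Theta(\log^2n)$, whatever the fleet size.

### 6.2. Metric allocation, taxis and hierarchical networks

**Corollary 3.** *Under (A1) and (A2), the divisible version has a deterministic $O(\log^2n)$-competitive algorithm. In particular, so does convex metric allocation on every $n$-point metric.*

*Proof.* In period $t$, deploy $\mathbb E[m_t]$, where $m$ is produced by Algorithm 1 with $\beta=1$. This allocation depends only on the data revealed so far. Both $D$ and the operating costs are convex, so Jensen's inequality bounds the cost by the expected cost of Algorithm 1. Metric allocation is the case of one divisible unit, $b_t=0$, and one nonzero cost function per period. □

We make no claim about the time needed to compute this expectation exactly.

In the hard $k$-taxi problem, a request $(r,s)$ requires a taxi to reach $r$. That taxi is then carried to $s$, and only empty travel is charged. Requests with $r=s$ give the $k$-server problem.

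**Corollary 4.** *On every $n$-point metric and for every $k$, the hard $k$-taxi problem has a randomized $O(\log^2n)$-competitive algorithm against request sequences fixed in advance.*

*Proof.* For a request $(r,s)$ in period $t$, set $b_t:=\mathbf 1_s-\mathbf 1_r$ and $C_{tr}(0):=+\infty$. Let all other cost values on $\{0,\dots,k\}$ be zero. Assumption (A1) holds, and Theorem 1 applies. □

The bound improves when repositioning costs follow a shallow hierarchy, such as services grouped into regions and regions into trades.

**Corollary 5.** *Assume (A1)–(A3). Let $d$ be the path metric of a rooted tree with positive edge lengths, in which every service is at most $h$ edges from the root. Then Algorithm 1, with $\beta=1$ and a suitable representation, is $O(\sqrt h\log n)$-competitive.*

*Proof.* Use one coordinate per edge. Let $u_r$ be $h^{-1/2}$ times the incidence vector of the path from the root to $r$. Let the diagonal of $S$ be $h$ times the edge lengths. Then $\|u_r\|\le1$, $\langle u_r-u_s,S(u_r-u_s)\rangle=d(r,s)$, and $\|S(u_r-u_s)\|\le\sqrt h\,d(r,s)$. Apply Theorem 1 with $\Lambda=\sqrt h$. □

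For bounded $h$, this order is optimal by Theorem 2. For $h=1$, it recovers the order obtained by Bansal and Coester (2022) on weighted stars.

## 7. Concluding comments

We studied the sharing of identical ships among $n$ services with changing convex operating costs and metric repositioning costs. For inputs fixed in advance, the best randomized competitive ratio over all metrics is $\Theta(\log^2n)$, and it does not grow with the fleet. The upper bound is attained by repeatedly solving the hindsight problem with one set of random terminal prices.

The proof uses no property of ships beyond convexity, so it also applies to buses, rolling stock or any other interchangeable resource that satisfies (A1)–(A3). We have not optimized the constants or tested the algorithm numerically. The analysis does not cover repositioning voyages that last several periods, or transit time limits that couple different services.
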